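# THE LAW OF THE ITERATED LOGARITHM FOR SUMS OF MARTINGALE DIFFERENCES INDEXED BY A PARTIALLY ORDERED SET

Claude

*Autonomous unpublished manuscript*

Stationary ergodic martingale differences with finite variance are attached to nonrandom points of $R^\beta$ and summed over lower orthants. For independent errors, the largest such sum obeys the law of the iterated logarithm wherever the points lie. This is shown to fail for martingale differences. A condition on the distribution of $|X_0|$ is found which is necessary and sufficient for the law to hold for all such errors and all sequences of points. It is satisfied if $EX_0^2\log^+|X_0|<\infty$, and the logarithm cannot be replaced by a function of smaller order. For almost every $\alpha$, the points $k\alpha \bmod 1$ alone make the condition necessary, whereas a finite variance suffices for the points $k^2\alpha \bmod 1$.

*AMS subject classifications.* Primary 60F15; secondary 60G42, 62G08.

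*Key words and phrases.* Laws of the iterated logarithm, martingale differences, partially ordered index sets, integral regression functions.

**1. Introduction.** Fix nonrandom points $t_1,t_2,\ldots$ in $R^\beta$, and suppose that an error $X_k$ is incurred at $t_k$. Write $s\ll t$ if no coordinate of $s$ exceeds the corresponding coordinate of $t$, and let $\mathscr W$ be the class of orthants $\{s:s\ll t\}$. Put
$$S_n(W)=\sum_{k\le n,\ t_k\in W}X_k,\qquad S_n(\mathscr W)=\max_{W\in\mathscr W}S_n(W),\qquad \|S_n\|=\max_{W\in\mathscr W}|S_n(W)|.$$
We write $\log_2x$ for $\log\log x$, $\mathrm{fr}(x)$ for the fractional part of $x$, and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

Wright (1981) proved a law of the iterated logarithm for $S_n(\mathscr W)$ with independent centered errors, and derived from it a rate of convergence for Brunk's (1970) estimator of an integral regression function. For identically distributed errors with variance $\sigma^2$, his result is
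$$\limsup_{n\to\infty}S_n(\mathscr W)/(2n\log_2n)^{1/2}=\sigma\quad\text{a.s.}\tag{1}$$
Nothing is required of the points. For $\beta=1$, see also Makowski (1973) and Martikainen (1978).

We ask whether the placement of the points remains irrelevant when the errors are unpredictable but not independent. By an *error sequence with distribution $G$* we mean a strictly stationary ergodic sequence $\{X_k:k\in\mathbb Z\}$ with marginal law $G$ such that
$$E(X_k\mid X_{k-1},X_{k-2},\ldots)=0,\qquad 0<\sigma^2=\int x^2\,dG<\infty .$$
There is reason to expect (1) for every error sequence. Stout (1970) proved that $\limsup (X_1+\cdots+X_n)/(2n\log_2n)^{1/2}=\sigma$ a.s., and Cuny (2015) showed that a second moment still suffices in 2-smooth Banach spaces. His theorem does not cover a maximum over orthants.

The answer is nevertheless negative. The errors cannot move the points, but they can use their own past to decide at which points to be large. To measure how much they gain, set, for $i\ge1$,
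$$y_i=2^{2^i},\qquad \Gamma_i=\{x:y_i<|x|\le y_{i+1}\},\qquad v_i=\int_{\Gamma_i}x^2\,dG,\qquad a_i=(2^iv_i)^{1/2}.$$
Theorems 1 and 2 show that (1) holds for all points and all error sequences with a given law of $|X_0|$ if and only if
$$\sum_{j=1}^\infty\Big(\frac{a_1+\cdots+a_j}{j}\Big)^2<\infty.\tag{2}$$
The condition does not involve $\beta$. With only a finite variance, the best bound valid for all points is $o((n\log n)^{1/2})$.

The unfavorable points are among the most evenly spread. Let $\alpha$ satisfy, for some $c>0$,
$$\langle q\alpha\rangle\ge c/(q\log^2(q+1)),\qquad q=1,2,\ldots,\tag{3}$$
as every quadratic irrational and almost every real number does. The points $\mathrm{fr}(k\alpha)$ alone make (2) necessary. By contrast, Theorem 3 and its corollary give (1) for *every* error sequence when the points are $\mathrm{fr}(k^2\alpha)$. The same is true for almost every realization of independent uniform points. As in the theorem of Wiener and Wintner (1941), the exceptional set does not depend on the stationary sequence.

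The closest earlier results known to us concern rearranged martingale differences without stationarity. Karagulyan (2020) showed that rearranging $n$ martingale differences costs at most a factor of order $(\log n)^{1/2}$ in the $L^2$ maximal inequality. The matching example is due to Nikishin and Ul'yanov (1967). In online learning, Haghtalab, Roughgarden and Shetty (2021) showed that an adaptive adversary whose densities are bounded by $1/p$ can gain a factor $(\log(1/p))^{1/2}$.

The idea of an adaptive search through nested intervals comes from such examples. Our task is to build the search into a stationary sequence with a prescribed marginal law, and to match it with an upper bound. Doubly exponential blocks like the $\Gamma_i$ appear in Tandori's (1962) work on orthogonal series. The exponential inequality below is a variant of one of Delyon (2009).

**2. Arbitrary points.** Throughout, $C$ denotes a constant which may change from line to line.

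THEOREM 1. *Let $\{X_k\}$ be an error sequence and let $\{t_k\}$ be any points of $R^\beta$.*

(a) *If (2) holds, then (1) holds, and it also holds with $\|S_n\|$ in place of $S_n(\mathscr W)$.*

(b) *In any case, $\|S_n\|=o((n\log n)^{1/2})$ a.s.*

It is convenient to restate (2). Let $B_r=\{2^r,\ldots,2^{r+1}-1\}$ and $H_r=\sum_{i\in B_r}a_i$ for $r\ge0$. Then (2) is equivalent to
$$\sum_r2^{-r}H_r^2<\infty.\tag{4}$$
Indeed, the terms of (2) with $j\in B_{r+1}$ add up to at least $2^{-r-3}H_r^2$. Conversely, by the Cauchy–Schwarz inequality, those with $j\in B_r$ add up to at most
$$2^{-r}\Big(\sum_{s\le r}H_s\Big)^2\le4\cdot2^{-r/2}\sum_{s\le r}2^{-s/2}H_s^2 .$$
The sum of this over $r$ is at most $16\sum_s2^{-s}H_s^2$.

Now $a_i^2$ is comparable to $\int_{\Gamma_i}x^2\log|x|\,dG$, and $2^{-r}H_r^2\le\sum_{i\in B_r}a_i^2$. So $EX_0^2\log^+|X_0|<\infty$ implies (2).

Three lemmas are needed. Let $E_k$ denote conditional expectation given $X_k,X_{k-1},\ldots$. The *part* of the errors on a Borel set $\Gamma$ is the sequence
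$$D_k=X_kI(X_k\in\Gamma)-E_{k-1}[X_kI(X_k\in\Gamma)].$$
These are stationary ergodic martingale differences, and the parts on the sets of a finite partition add up to $X_k$. With a part we associate
$$V_k=D_k^2/6+E_{k-1}D_k^2/3,\qquad\text{so that}\qquad EV_k\le\tfrac12\int_\Gamma x^2\,dG.$$
For $A\subset\{1,\ldots,N\}$, let $D^*(A)=\max_{n\le N}|\sum_{k\in A,\,k\le n}D_k|$. A *trace* is a set $\{k\le N:t_k\in W\}$ with $W\in\mathscr W$. There are at most $(N+1)^\beta$ traces, and $D_N^*$ denotes the maximum of $D^*(A)$ over them.

LEMMA 1. *Let $\lambda,x>0$ and $\phi(z)=\min(z^2,6|z|)$, and put*
$$u_k=\phi(\lambda D_k)/6+E_{k-1}\phi(\lambda D_k)/3\le\lambda^2V_k .$$
*If $\mathscr A$ is a nonrandom family of subsets of $\{1,\ldots,N\}$, then with probability at least $1-2e^{-x}$,*
$$\lambda D^*(A)\le\sum_{k\in A}u_k+\log|\mathscr A|+x\qquad\text{for all }A\in\mathscr A.$$

PROOF. For all real $z$,
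$$\exp(z-\phi(z)/6)\le1+z+\phi(z)/3 .$$
For $|z|\ge6$ the left side is at most 1 and the right side is at least 1. For $|z|\le6$ this is Delyon's inequality. It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at 0 and has derivative $z^3/(9+9z+3z^2)$, which has the sign of $z$.

Hence $E_{k-1}\exp(\pm\lambda D_k-u_k)\le1$. So for each $A$ and each sign, $\exp\sum_{k\in A,\,k\le n}(\pm\lambda D_k-u_k)$ is a nonnegative supermartingale in $n$ starting from 1. It exceeds $|\mathscr A|e^x$ at some time with probability at most $e^{-x}/|\mathscr A|$. Add these probabilities. ∎

LEMMA 2. *Suppose $|D_k|\le K$. Let $\lambda>0$, $x\ge1$, and let $p$ be a positive integer. With probability at least $1-4e^{-x}$,*
$$D_N^*\le\lambda\sum_{k\le N}V_k+\frac{2\beta p+x}{\lambda}+CK2^{-p/2}(N(p+x))^{1/2},$$
*where $C$ depends only on $\beta$.*

PROOF. Rank $1,\ldots,N$ according to each coordinate of the points, breaking ties by index. A trace $A$ is an intersection of $\beta$ initial segments, one from each ranking. Fix such a representation. Define $A_r$ by rounding the length of each segment down to a number $\lfloor lN2^{-r}\rfloor$ with $0\le l\le2^r$. Then $A_r\subset A_{r+1}\subset A$ and $|A\setminus A_r|\le\beta N2^{-r}$, and $A_r=A$ for large $r$.

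There are at most $(2^p+1)^\beta\le e^{2\beta p}$ sets $A_p$. Lemma 1 bounds all the $D^*(A_p)$ by the first two terms, except with probability $2e^{-x}$.

For $r\ge p$ there are at most $e^{2\beta(r+1)}$ sets $A_{r+1}\setminus A_r$, and on each of them $\sum V_k\le\beta N2^{-r}K^2/2$. Apply Lemma 1 to these sets with $x+r$ in place of $x$ and with the best value of its parameter $\lambda$. Except with probability $2e^{-x-r}$,
$$D^*(A_{r+1}\setminus A_r)\le CK(N2^{-r}(r+x))^{1/2}\qquad\text{for all }A.$$
Summing over $r\ge p$ completes the proof. ∎

For an integer $i_0\ge1$, let $D'$ and $D''$ be the parts on $\{|x|\le y_{i_0}\}$ and $\{|x|>y_{i_0}\}$. Let $\omega=\int_{|x|>y_{i_0}}x^2dG$, which tends to 0 as $i_0\to\infty$. Unless otherwise stated, $N$ runs through the powers of 2, $\ell=\log_2N$, and "eventually" means almost surely for all large $N$.

LEMMA 3. *For any points and any $i_0$, $\limsup_n (D')_n^*/(2n\log_2n)^{1/2}\le\sigma$ a.s. Consequently (1) holds, for both $S_n(\mathscr W)$ and $\|S_n\|$, provided that*
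$$\lim_{i_0\to\infty}\limsup_{N\to\infty}\ (D'')_N^*/(N\ell)^{1/2}=0\quad\text{a.s.}\tag{5}$$

PROOF. Fix $\rho>1$ and $p$. Apply Lemma 2 to $D'$ along $N=\lceil\rho^m\rceil$, with $K=2y_{i_0}$, $x=\rho\ell$ and $\lambda=(2\ell/N)^{1/2}/\sigma$. The exceptional probabilities are summable in $m$. By the ergodic theorem, the upper limit along this subsequence is a.s. at most
$$\sigma(1+\rho)/2+CK2^{-p/2}\rho^{1/2}.$$
Since $(D')_n^*$ increases with $n$, passing to all $n$ costs a factor $\rho^{1/2}$. Let $p\to\infty$ and then $\rho\downarrow1$.

For the second assertion, $\|S_n\|\le(D')_n^*+(D'')_N^*$ when $N/2<n\le N$, which gives the upper bound. Some orthant contains $t_1,\ldots,t_n$, so Stout's theorem gives the lower bound. ∎

PROOF (THEOREM 1). (a) We verify (5). Let $D^{(i)}$ be the part on $\Gamma_i$, with associated sequence $V^{(i)}$. It vanishes if $a_i=0$, and such indices are omitted below. Fix $Q>1$ and put $w_i=Q2^{-r}H_r/a_i$ for $i\in B_r$. By (4),
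$$\sum_iw_ia_i^2=Q\sum_r2^{-r}H_r^2<\infty,\qquad\sum_{i\le j}\frac1{w_i}\le\frac{2j}{Q}\quad\text{for all }j.\tag{6}$$
In particular, $1/w_i\le2i$.

Given a large $N$, let $j$ be the least integer with $y_{j+1}\ge N$; then $j\le2\ell$. The part on $\{|x|>y_{j+1}\}$ contributes to $(D'')_N^*$ at most $N^{-1}\sum_{k\le N}(X_k^2+E_{k-1}X_k^2)$, which is a.s. bounded.

For $i_0\le i\le j$, apply Lemma 2 to $D^{(i)}$ with
$$K=2y_{i+1},\qquad p=2^{i+3},\qquad x=3\ell,\qquad\lambda=2^iw_i(\ell/N)^{1/2}.$$
Note that $K2^{-p/2}=2/y_{i+1}$. The total exceptional probability is at most $8\ell(\log N)^{-3}$, which is summable over the powers of 2. So eventually
$$\frac{(D'')_N^*}{(N\ell)^{1/2}}\le\frac1N\sum_{k\le N}\sum_{i\ge i_0}2^iw_iV_k^{(i)}+\frac{16\beta}{\ell}\sum_{i\le j}\frac1{w_i}+\sum_{i\ge i_0}\Big(\frac{3}{2^iw_i}+\frac{C2^{i/2}}{y_{i+1}}\Big)+o(1).$$

The weights do not depend on $N$, so the ergodic theorem applies to the first term. Its limit is at most $\frac12\sum_{i\ge i_0}w_ia_i^2$. By (6), the second term is at most $64\beta/Q$ and the third is the tail of a convergent series. Letting $i_0\to\infty$ and then $Q\to\infty$ gives (5).

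(b) Apply Lemma 1 to $D''$ and all the traces, with $x=\log N$ and $\lambda=Q(\log N/N)^{1/2}$. It follows that
$$\limsup\ (D'')_N^*/(N\log N)^{1/2}\le Q\omega/2+(\beta+1)/Q\quad\text{a.s.}$$
By Lemma 3, $D'$ is negligible on this scale. Again let $i_0\to\infty$ and then $Q\to\infty$. ∎

**3. The points $\mathrm{fr}(k\alpha)$.** Neither part of Theorem 1 can be improved.

THEOREM 2. *Let $\alpha$ satisfy (3), and let the first coordinate of $t_k$ be $\mathrm{fr}(k\alpha)$.*

(a) *If $G$ is symmetric, has finite variance and violates (2), then there is an error sequence with distribution $G$ for which*
$$\limsup_{n\to\infty}S_n(\mathscr W)/(n\log_2n)^{1/2}=\infty\quad\text{a.s.}$$

(b) *If $0<b_n\uparrow\infty$ and $b_n=o((n\log n)^{1/2})$, then there is an error sequence for which $\limsup S_n(\mathscr W)/b_n=\infty$ a.s.*

Condition (2) depends only on the law of $|X_0|$, and every such law arises from a symmetric $G$. Theorems 1(a) and 2(a) therefore give the equivalence stated in the introduction.

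For example, suppose $P(|X_0|>y)\asymp y^{-2}(\log y)^{-2}(\log_2y)^{-\gamma}$ as $y\to\infty$. Then $a_i\asymp i^{-\gamma/2}$, so (2) holds exactly when $\gamma>1$, although the variance is finite for every $\gamma$.

Also, if $g$ is positive and bounded and $g(y)\to0$ as $y\to\infty$, then $\int x^2\log^+|x|\,g(|x|)\,dG<\infty$ does not imply (2). To see this, place symmetric masses at $\pm y_{i+1}$ so that $a_i^2=2^{-r}$ on $B_r$ for a sufficiently sparse infinite set of $r$, and $a_i=0$ elsewhere. The integral is finite, while infinitely many terms of (4) equal 1.

Both parts of the theorem follow from one construction, in which the blocks $B_r$ are allowed to be arbitrary.

LEMMA 4. *Let $\beta=1$ and $t_k=\mathrm{fr}(k\alpha)$, with $\alpha$ as in (3). Let $G$ be symmetric with finite variance. Let $B_1,B_2,\ldots$ be finite nonempty sets of positive integers with $\max B_r<\min B_{r+1}$, and put*
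$$H_r=\sum_{i\in B_r}a_i,\qquad L_r=y_{3+\max B_r}.$$
*Suppose that*
$$1/\min B_r\le\delta_r\le1,\qquad\sum_r\delta_r=\infty,\qquad H_r^2/\delta_r\to\infty,$$
*and put $g_r=H_r(L_r/\delta_r)^{1/2}$. If $0<b_n\uparrow\infty$ and $g_r/b_{2L_r}\to\infty$, then some error sequence with distribution $G$ satisfies $\limsup S_n(\mathscr W)/b_n=\infty$ a.s.*

PROOF. We may delete finitely many blocks, so all indices $i\in\bigcup B_r$ may be assumed as large as needed. For $i\in B_r$ put
$$h_i=2^{i-4},\qquad n_i=L_r/(h_iy_i),\qquad\gamma_i=y_i/\delta_r .$$
The numbers $h_i$ and $n_i$ are positive integers.

*Step 1: waiting times.* There is a constant $C_0$ such that, from any starting index, $\mathrm{fr}(l\alpha)$ enters any given subinterval of $[0,1)$ of length $\epsilon$ within $C_0\epsilon^{-2}$ steps.

Let $q$ be the first denominator of a convergent of $\alpha$ with $q\ge4/\epsilon$, and let $q'$ be the preceding one. By (3), $1/q>\langle q'\alpha\rangle\ge c'/q'^2$ for some $c'>0$, so $q\le16/(c'\epsilon^2)$. Modulo 1, any $q$ consecutive multiples of $\alpha$ can be matched, with errors less than $1/q$, to the $q$ points of a translate of $q^{-1}\mathbb Z/\mathbb Z$. They therefore meet every interval of length $4/q$.

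*Step 2: the searches.* Let $\zeta_k$, $k\in\mathbb Z$, be independent with a common symmetric law. This law equals $\gamma_iG$ on $\Gamma_i$ for $i\in\bigcup B_r$, and has its remaining mass at 0. It exists because $\sum\gamma_iG(\Gamma_i)\le\sigma^2\sum i/y_i\le1$.

Independently, let $\eta_{s,r}$, for $s\in\mathbb Z$ and $r\ge1$, be independent symmetric variables with values $0,\pm1$ and
$$P(\eta_{s,r}\ne0)=\pi_r=\delta_r/(4L_r).$$
Since $\sum\pi_r<\infty$, we may assume that for each $s$ only finitely many $\eta_{s,r}$ are nonzero.

A *search of type $r$* starts at time $s$ if $\eta_{s,r}\ne0$ and $\eta_{s',r}=0$ for $s-L_r\le s'<s$. It runs through the indices $i\in B_r$ in increasing order and makes $h_i$ moves for each. It keeps a current interval, initially $[0,1)$, and a clock $l$, initially 0. A move with index $i$ is as follows.

1. Divide the current interval into three equal half-open intervals.
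2. Find the next $n_i$ values of $l$ for which $\mathrm{fr}(l\alpha)$ lies in the middle third. Call the corresponding times $k=s+l$ *$i$-open*, and advance the clock to the last of these values.
3. Let $Y$ be the sum of $\zeta_kI(\zeta_k\in\Gamma_i)$ over these times. The new current interval is the right third if $Y>0$, and the left third otherwise.

Fewer than $2^{i-3}$ moves have index at most $i$, and $9^{2^{i-3}}\le y_i^{1/2}$. By Step 1, the search lasts at most
$$\sum_{i\in B_r}h_in_iC_0y_i^{1/2}=C_0L_r\sum_{i\in B_r}y_i^{-1/2}\le L_r$$
units of time. Thus it takes place within $(s,s+L_r]$, and searches of the same type do not overlap. Whether $k$ is $i$-open is determined by variables with time index less than $k$. By stationarity,
$$P(k\text{ is }i\text{-open})\le\pi_rh_in_i=1/(4\gamma_i).\tag{7}$$

*Step 3: the errors.* Call $k$ *active* if, for some $i$, it is $i$-open and $\zeta_k\in\Gamma_i$. This $i$ is unique, and hence so is the search which makes $k$ active. If that search has type $r$ and starts at $s$, set $X_k=\eta_{s,r}\zeta_k$.

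By (7), the measure $\Lambda(dx)=P(k\text{ active},\ \zeta_k\in dx)$ is symmetric and satisfies $\Lambda\le G/4$. Let $\zeta'_k$ be further independent variables with law $(G-\Lambda)/(1-\Lambda(R))$, and set $X_k=\zeta_k'$ if $k$ is not active. Then $X_k$ has law $G$.

The vectors $\xi_k=(\zeta_k,\zeta_k',(\eta_{k,r})_r)$ are independent and identically distributed, and $X_k$ is a fixed function of $\xi_k,\xi_{k-1},\ldots$. So $\{X_k\}$ is stationary and ergodic. Negating $\zeta_k$ and $\zeta_k'$ negates $X_k$, so $X_k$ is conditionally symmetric given $\xi_{k-1},\xi_{k-2},\ldots$. Thus $\{X_k\}$ is an error sequence.

*Step 4: the gain from one search.* Condition on all the $|\eta_{s,r}|$, and consider a search of type $r$ starting at $s$. Each move uses a fixed number of $\zeta$'s, at times which are determined by the earlier moves and come after them. So the sums $Y$ of the different moves are independent.

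For a move with index $i$, $Y$ is a sum of $n_i$ independent symmetric variables bounded by $y_{i+1}$. Its variance is
$$\sigma_i^2=n_i\gamma_iv_i=L_rv_i/(\delta_rh_i),$$
and $EY^4\le3\sigma_i^4+y_{i+1}^2\sigma_i^2$. If $\sigma_i>0$, Hölder's inequality gives
$$EY^+=\tfrac12E|Y|\ge\frac{\sigma_i^3}{2(EY^4)^{1/2}}\ge\frac{\sigma_i^2}{4(\sigma_i+y_{i+1})}\ge\frac{\sigma_i-y_{i+1}}4 .$$
The final bound is trivial if $\sigma_i=0$.

Let $Z$ be the sum of $Y^+$ over all the moves. We have $h_i\sigma_i=a_i(L_r/\delta_r)^{1/2}/4$ and $\sum_{i\in B_r}h_iy_{i+1}\le L_r^{1/2}$. Therefore
$$EZ\ge g_r/16-L_r^{1/2},\qquad\operatorname{Var}Z\le(L_r/\delta_r)\sum_{i\in B_r}v_i\le2^{-\min B_r}g_r^2 .$$
Since $g_r/L_r^{1/2}\to\infty$, Chebyshev's inequality shows that $P(Z\ge g_r/32)\ge1/2$ for large $r$.

Let $\tau$ be the midpoint of the final interval of the search. The middle third used in a move lies to the left of $\tau$ if $Y>0$, and to the right of $\tau$ otherwise. Hence
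$$T:=\sum\{X_k:\ s<k\le s+L_r,\ \mathrm{fr}((k-s)\alpha)\le\tau\}=\eta_{s,r}Z+Z',$$
where $Z'$ comes from the times not made active by this search. Neither $Z$ nor $Z'$ depends on the sign of $\eta_{s,r}$, and one of the two signs gives $|T|\ge Z$. So $P(|T|\ge g_r/32)\ge1/4$.

The condition $\mathrm{fr}((k-s)\alpha)\le\tau$ says that $t_k$ lies in a certain arc of the circle $[0,1)$. This is where the form of the points is used. A sum over an arc is a signed combination of at most three sums over members of $\mathscr W$. Taking the difference between times $s+L_r$ and $s$, we obtain
$$|T|\le6\max_{n\le2L_r}\|S_n\|\qquad\text{if }0\le s<L_r.\tag{8}$$

*Step 5: conclusion.* A search of type $r$ starts in $[0,L_r)$ with probability $L_r\pi_r(1-\pi_r)^{L_r}\ge3\delta_r/16$. These events are independent for different $r$, so a.s. infinitely many of them occur.

Given a large $r_0$, apply Step 4 to the first such search with $r\ge r_0$; its type and starting time are determined by the $|\eta_{s,r}|$. By (8), with probability at least $1/4$,
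$$\max_{n\le2L_r}\|S_n\|\ge g_r/192\qquad\text{for some }r\ge r_0 .$$
Letting $r_0\to\infty$, we find that $\limsup\|S_n\|/b_n=\infty$ with probability at least $1/4$. After replacing $\{X_k\}$ by $\{-X_k\}$ if necessary, $\limsup S_n(\mathscr W)/b_n=\infty$ with positive probability.

Finally, changing one vector $\xi_l$ affects searches of only finitely many types. These are the types with a nonzero $\eta_{l,r}$, or with $\zeta_l\in\bigcup_{i\in B_r}\Gamma_i$, before or after the change. What the searches of type $r$ do at time $k$ depends only on $\xi_{k-2L_r},\ldots,\xi_k$. So only finitely many $X_k$ change. Since $b_n\to\infty$, our event is a tail event of $\{\xi_k\}$, and it has probability 1. ∎

PROOF (THEOREM 2). The indices $k\le n$ for which the first coordinate of $t_k$ is at most a given number form a trace. So it suffices to take $\beta=1$.

(a) Use the blocks of Section 2. Since (4) fails, the numbers $c_r=\min(1,2^{-r}H_r^2)$ are not summable. Choose $1\le Q_r\to\infty$ so slowly that $\delta_r=c_r/Q_r$ is not summable either. Discard the blocks with $\delta_r<2^{-r}$, which preserves the divergence. For the remaining blocks,
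$$g_r^2\ge2^rQ_rL_r,\qquad\log_2(2L_r)\le2^{r+1}+3 .$$
Lemma 4 therefore applies with $b_n=(n\log_2n)^{1/2}$ for $n\ge3$.

(b) Take $\delta_r=1$ and $B_r=\{i_r\}$, where $i_r\ge r$ increases so fast that $b_{2L_r}\le r^{-2}(L_r\log L_r)^{1/2}$. Let $G$ put mass $r^{-2}y_{i_r+1}^{-2}/2$ at each of $\pm y_{i_r+1}$, and its remaining mass at 0. Then $\sigma^2=\sum r^{-2}$ and $H_r=2^{i_r/2}/r$. Hence $g_r\ge(L_r\log L_r/8)^{1/2}/r$, and Lemma 4 applies. ∎

**4. Points for which a finite variance suffices.** A stationary sequence does not know the origin of time. This was no obstacle in Section 3, because a shift of time only rotates the points $\mathrm{fr}(k\alpha)$. We now show that (1) holds if no lag brings many points close together.

Suppose the points lie in $[0,1]^\beta$, and write $t^{(\nu)}$ for the $\nu$th coordinate of $t$. For $\kappa>0$ put
$$J_n(\nu,d)=\{k\le n:\ |t_{k+d}^{(\nu)}-t_k^{(\nu)}|\le(\log n)^{-\kappa}\}.$$
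The condition is that, for some $\kappa$,
$$\max_{\nu\le\beta}\ \max_{1\le d\le n}|J_n(\nu,d)|=O(n/\log^4n).\tag{9}$$

THEOREM 3. *If the points satisfy (9), then (1) holds for every error sequence, for both $S_n(\mathscr W)$ and $\|S_n\|$.*

COROLLARY. *The conclusion of Theorem 3 holds*

(a) *if $t_k=(\mathrm{fr}(k^2\alpha_1),\ldots,\mathrm{fr}(k^2\alpha_\beta))$ and each $\alpha_\nu$ satisfies (3);*

(b) *for almost every realization of independent, identically distributed points of $[0,1]^\beta$ whose coordinates have bounded densities. The realization is held fixed, and the exceptional set is the same for all error sequences.*

PROOF (THEOREM 3). We verify (5), writing $D$ for $D''$ and $\epsilon=(\log N)^{-\kappa}$. A nonempty trace $A$ comes from an orthant with corner $t\in[0,1]^\beta$. Round each coordinate of $t$ up to a multiple of $\epsilon$, and let $A'\supset A$ be the resulting trace. Then $D^*(A)\le D^*(A')+D^*(A'\setminus A)$.

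There are at most $(2+1/\epsilon)^\beta$ sets $A'$. Lemma 1, with $x=2\ell$ and $\lambda=Q(\ell/N)^{1/2}$, gives
$$\limsup\ \max_AD^*(A')/(N\ell)^{1/2}\le Q\omega/2+(\beta\kappa+2)/Q\quad\text{a.s.}$$
The right side tends to 0 when $i_0\to\infty$ and then $Q\to\infty$. So it is enough to prove that $\max_AD^*(A'\setminus A)=O(N^{1/2})$ a.s.

Apply Lemma 1 to the at most $(N+1)^{2\beta}$ sets $A'\setminus A$, with $x=\log N$ and $\lambda=N^{-1/2}\log N$. Call a subset of $\{1,\ldots,N\}$ a *$\nu$-slab* if the $\nu$th coordinates of its points lie in an interval of length $\epsilon$. Each $A'\setminus A$ is covered by $\beta$ slabs. It therefore remains to show that
$$U:=\sum_{k\in\text{slab}}u_k=O(\log N)\quad\text{a.s., uniformly over the slabs.}\tag{10}$$

Let $u^*=\max_{k\le N}u_k$ and
$$\Sigma_\nu=2\sum_{d=1}^N\ \sum_{k\in J_N(\nu,d)}V_kV_{k+d}.$$
For a $\nu$-slab, expanding the square gives $U^2\le u^*U+\lambda^4\Sigma_\nu$. Hence
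$$U\le u^*+(\lambda^4\Sigma_\nu)^{1/2}.$$
Now $u_k\le\lambda(|D_k|+2E_{k-1}|D_k|)$, and the sequence in parentheses is stationary and square integrable. Its maximum over $k\le N$ is therefore $o(N^{1/2})$ a.s., so $u^*=o(\log N)$ a.s.

The sum $\Sigma_\nu$ need not be integrable. Define $\tilde\Sigma_\nu$ by replacing each first factor $V_k$ by
$$\tilde V_k=V_k\,I(V_{k+1}+\cdots+V_{k+N}\le2\sigma^2N).$$
By the ergodic theorem, eventually $V_1+\cdots+V_{2N}\le2\sigma^2N$, and then $\tilde\Sigma_\nu=\Sigma_\nu$. By stationarity and (9),
$$E\tilde\Sigma_\nu=2\sum_{d=1}^N|J_N(\nu,d)|\,E\tilde V_0V_d\le2\max_d|J_N(\nu,d)|\cdot2\sigma^2N\,EV_0=O(N^2/\log^4N).$$
Thus $E\lambda^4\tilde\Sigma_\nu=O(1)$, and $P(\lambda^4\tilde\Sigma_\nu>\log^2N)=O(\log^{-2}N)$. This is summable over the powers of 2, and (10) follows. ∎

PROOF (COROLLARY). (a) Fix $\nu$ and $d\le n$, and put $\alpha=\alpha_\nu$, $J=J_n(\nu,d)$ and $\epsilon=(\log n)^{-14}$. Every $k\in J$ satisfies $\langle2dk\alpha+d^2\alpha\rangle\le\epsilon$. If distinct elements of $J$ always differ by more than $\log^4n$, then $|J|\le n/\log^4n+1$.

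Otherwise there is a positive integer $q\le\log^4n$ with $\theta:=\langle2dq\alpha\rangle\le2\epsilon$. By (3), $1/\theta\le Cqn\log^2n$. As $k\le n$ runs through a residue class modulo $q$, the numbers $2dk\alpha+d^2\alpha$ agree modulo 1 with an arithmetic progression of step $\pm\theta$ and span at most $\theta n/q$. This progression comes within $\epsilon$ of at most $\theta n/q+2$ integers. At most $2\epsilon/\theta+1\le4\epsilon/\theta$ of its terms lie within $\epsilon$ of any one integer. Summing over the residue classes,
$$|J|\le4\epsilon n+8q\epsilon/\theta=O(\epsilon n\log^{10}n).$$
So (9) holds with $\kappa=14$.

(b) Take $\kappa=4$. Each $k$ belongs to $J_n(\nu,d)$ with probability at most $C/\log^4n$. Split the indices $k\le n$ into two classes according to the parity of $\lceil k/d\rceil$. Within a class the pairs $\{k,k+d\}$ are disjoint, so the events $\{k\in J_n(\nu,d)\}$ are independent. By Hoeffding's inequality,
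$$P(|J_n(\nu,d)|>Cn/\log^4n+2n^{2/3})\le2\exp(-2n^{1/3}).$$
This is summable over $\nu\le\beta$, $d\le n$ and $n$. So (9), which involves only the points, holds almost surely. ∎

Condition (9) is not necessary. For $\beta=1$, increasing points violate it, yet they satisfy (1) by Stout's theorem. We do not characterize all the sequences of points for which a finite variance suffices.

**5. Integral regression functions.** Let the points lie in $\Delta=[0,1]^\beta$, and suppose that $\mu(t_k)+X_k$ is observed at $t_k$. For a distribution function $F$ on $\Delta$, the integral regression function and Brunk's estimator are
$$M(t)=\int_{s\ll t}\mu(s)\,dF(s),\qquad M_n(t)=\frac1n\sum_{k\le n,\ t_k\ll t}(\mu(t_k)+X_k).$$
Let $F_n$ be the empirical distribution function of the points, and put
$$d_n=\sup_{t\in\Delta}|F_n(t)-F(t)|,\qquad e_n=\sup_{t\in\Delta}|M_n(t)-M(t)|.$$
Assume that $\mu$ is continuous and of bounded variation in the sense of Hardy and Krause, which Wright (1981) calls strictly bounded variation.

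THEOREM 4. (a) *Suppose that $\{X_k\}$ is an error sequence and that either (2) or (9) holds. If $d_n=O((\log_2n/n)^{1/2})$, then $e_n=O((\log_2n/n)^{1/2})$ a.s. If $d_n=o((\log_2n/n)^{1/2})$, then*
$$\limsup_{n\to\infty}\ (n/(2\log_2n))^{1/2}e_n=\sigma\quad\text{a.s.}$$

(b) *Let $\beta=1$, let $F$ be uniform, and let $t_k=\mathrm{fr}(k\alpha)$ with $\alpha$ as in (3). If $G$ is symmetric, has finite variance and violates (2), then this upper limit is a.s. infinite for some error sequence with distribution $G$.*

PROOF. With $W=\{s:s\ll t\}$,
$$M_n(t)-M(t)=S_n(W)/n+\int_W\mu\,d(F_n-F).$$
Summation by parts, as in the proof of Theorem 3 of Wright (1981), bounds the integral by $Cd_n$ uniformly in $t$, with $C$ depending only on $\mu$ and $\beta$. Hence
$$\big|\,e_n-\|S_n\|/n\,\big|\le Cd_n .$$
Part (a) now follows from Theorems 1 and 3. In part (b), condition (3) implies $d_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$ (Kuipers and Niederreiter (1974), Chapter 2, Theorem 3.2), and Theorem 2 applies. ∎
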